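# Local Propagation Rules for Tense Logics with Path Axioms: Characterisation, Classification and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every extension of the minimal tense logic Kt by path axioms has a nested sequent calculus without structural rules, but the propagation rules of that calculus follow paths of unbounded length. Goré, Postniece and Tiu raised the problem of replacing them by local rules. We study it for analytic calculi with finitely many rules, each inspecting a bounded part of a sequent. The rules may use finitely many annotations and auxiliary formulae, and must be sound and complete for all nested sequents. For a finite set P of path axioms, we show that such a calculus exists iff the path axioms provable in Kt+P form a regular language, and iff the frames of P admit filtration. We give explicit criteria for balanced axioms, for Scott–Lemmon path axioms, and for arbitrary path axioms over time without beginning or end. For instance, $\blacklozenge^h\lozenge^jp\to\lozenge p$ has such a calculus exactly when $h=0$ or $j\ne h+1$. In general the existence of such a calculus is undecidable, although the language has just one modality and its converse. The same holds for the finite model property of Kt+P.

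## 1. Introduction

In a deep-inference calculus for tense logic, a sequent is a tree of sets of formulae, and a frame condition can be expressed by rules that copy formulae between nodes. Transitivity is the standard example: it suffices to copy $\lozenge A$ from a node to its successors. Such *propagation rules* leave the shape of the tree alone, which makes them better suited to proof search than the structural rules of display calculi [13].

Goré, Postniece and Tiu [7], building on Kashima [11], showed that propagation rules suffice for every set of *path axioms*. These are implications from a string of diamonds to a single diamond, such as $\lozenge\blacklozenge\lozenge p\to\lozenge p$.

*Local and global rules.* The rule for transitivity is local, since it looks at one edge. The rules obtained in [7] for general path axioms are global. They apply whenever two nodes are joined by a path whose label belongs to a context-free language $L(P)$. That paper gives local rules for three extensions of Kt by Scott–Lemmon axioms. It leaves open how far this goes, both for Scott–Lemmon axioms and for path axioms.

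*Axioms and theorems.* If $L(P)$ is regular, local rules can be obtained by annotating formulae with the states of an automaton [17]. This condition is not necessary. We shall see that $\blacklozenge\blacklozenge\lozenge\lozenge p\to\lozenge p$ has a local calculus, although no finite set of path axioms for its logic generates a regular language. The reason is that a path can return to an edge that it has already used. The right invariant is the larger language $K(P)$ of all path axioms that are *theorems* of the logic.

*Summary of results.* Let P be a finite set of path axioms, written with conclusion $\lozenge p$. An axiom is *balanced* if its antecedent has exactly one more $\lozenge$ than $\blacklozenge$. It is a *zigzag* if its antecedent is $(\lozenge\blacklozenge)^n\lozenge p$. Local calculi are defined in Section 3. They may use annotations and auxiliary formulae, and must be sound and complete for all nested sequents. A *plain* calculus needs neither device: it only copies a diamond formula, or its body, along paths of bounded length.

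- Kt+P has a local calculus iff $K(P)$ is regular, iff P admits filtration (Theorem 3.8).
- If all axioms of P are balanced, a local calculus exists iff all of them are zigzags (Theorem 4.2).
- If some axiom is unbalanced, a local calculus always exists in two cases: when time has no beginning and no end (Theorem 4.4), and when P consists of Scott–Lemmon axioms (Theorem 4.7).
- In general it is undecidable whether Kt+P has a local calculus, whether P admits filtration, and whether Kt+P has the finite model property (Theorem 5.9).

The table collects the cases. In its last column, the calculi also contain the two seriality rules.

| P | Kt+P | Kt+P with seriality in both directions |
|---|---|---|
| all zigzags | plain calculus | plain calculus |
| all balanced, not all zigzags | no local calculus | no local calculus |
| Scott–Lemmon, not all balanced | local calculus | plain calculus |
| arbitrary, not all balanced | locality is undecidable | plain calculus |

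The undecidability proof needs one auxiliary formula. It does not settle whether the existence of a *plain* calculus for Kt+P is decidable.

*Outline of the paper.* Section 2 fixes notation. Section 3 defines local calculi and proves the characterisation. Section 4 treats the three classes with explicit criteria. Section 5 proves undecidability. Section 6 discusses related and future work.

## 2. Tense logic and path axioms

Formulae are in negation normal form, built from literals with $\land,\lor,\square,\blacksquare,\lozenge,\blacklozenge$. We write $\bot$ for $p_0\land\neg p_0$ and $\top$ for its negation. In a frame $(W,R)$, the white modalities follow $R$ and the black ones follow its converse.

We call a frame *serial* if every point has both a successor and a predecessor. Connected components ignore the direction of edges. A *cluster* is a component on which $R$ is universal.

We use words over the letters $f$ (forward) and $b$ (backward). A *$w$-walk* is a sequence of steps, along an edge for each $f$ in $w$ and against an edge for each $b$. It may repeat points and edges. We write $xR_wy$ if there is a $w$-walk from $x$ to $y$.

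The *inverse* $\bar w$ is obtained by reversing $w$ and exchanging the two letters. The *height* $\mathrm{ht}(w)$ is the number of $f$'s minus the number of $b$'s. The prefix $\langle w\rangle$ has $\lozenge$ for each $f$ and $\blacklozenge$ for each $b$. The frame $\mathrm{Path}(w)$ has the points $0,\dots,|w|$ and just the edges that make this sequence a $w$-walk.

A path axiom with conclusion $\blacklozenge p$ is equivalent to one with conclusion $\lozenge p$ [7, Section 6]. We therefore identify a path axiom $\langle w\rangle p\to\lozenge p$ with the word $w$. Throughout, P is a finite set of words. A *P-frame* satisfies $R_w\subseteq R$ for all $w\in P$. By Sahlqvist's theorem [2], Kt+P is the logic of P-frames, and adding $\lozenge\top$ and $\blacklozenge\top$ gives the logic of serial P-frames.

**Definition 2.1.** A word *derives* another if the second is obtained by steps that replace an $f$ by some $w\in P$, or a $b$ by $\bar w$ for some $w\in P$. The language $L(P)$ consists of the words derived from $f$. The language $K(P)$ consists of the words $w$ such that $R_w\subseteq R$ in all P-frames.

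Thus $w\in K(P)$ iff $\langle w\rangle p\to\lozenge p$ is a theorem of Kt+P. The *closure* of a frame is the least P-frame on the same points that contains its edges.

**Lemma 2.2.**

1. If $v$ derives $v'$, then $R_{v'}\subseteq R_v$ in every P-frame. In particular, $L(P)\subseteq K(P)$.
2. The closure of a frame has an edge $(x,y)$ iff the frame has a walk from $x$ to $y$ with label in $L(P)$.
3. $w\in K(P)$ iff the closure of $\mathrm{Path}(w)$ has the edge $(0,|w|)$.

*Proof.* Part 1 follows by induction on the derivation. For part 2, the relation given by $L(P)$-walks contains the original edges and satisfies P. By part 1 it is contained in every relation with these properties. Part 3 follows from part 2, because a $w$-walk is a homomorphic image of $\mathrm{Path}(w)$. ∎

## 3. Local calculi

A *nested sequent* is a finite rooted tree whose nodes carry sets of formulae and whose edges are marked $\circ$ or $\bullet$. We regard it as a frame, in which $iRj$ means that $j$ is a $\circ$-child of $i$ or that $i$ is a $\bullet$-child of $j$. A *countermodel* is a homomorphism from this frame to a model that makes every formula false at the image of its node. A sequent is *valid* on a class of frames if it has no countermodel based on a frame in the class.

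Read upwards, the rules of the calculus **DKt** of [7] act as follows, always keeping the principal formula.

- A sequent is an axiom if some node contains complementary literals.
- For $A\lor B$, add $A$ and $B$. For $A\land B$, add $A$ in one premise and $B$ in the other.
- For $\square A$, create a $\circ$-child containing $A$. For $\blacksquare A$, create such a $\bullet$-child.
- For $\lozenge A$, add $A$ to a successor. For $\blacklozenge A$, add $A$ to a predecessor.

We also allow *annotated formulae* $q{:}A$, on which these rules do not act.

**Definition 3.1.** A *local rule* consists of a finite pattern and finitely many premises, possibly none. The pattern is a nested sequent of schematic, possibly annotated, formulae. Each premise specifies finitely many such formulae to be added at nodes of the pattern. An instance of the rule applies wherever the instantiated pattern embeds in a sequent, preserving children and edge marks.

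A *local calculus* is **DKt** with finitely many local rules. In a derivation of $\Gamma$, the metavariables of the local rules range over the subformulae of $\Gamma$ and their negations. The calculus is *adequate* for a class of frames if it derives exactly the unannotated sequents valid on that class. We call P *local* if some local calculus is adequate for P-frames.

Adequacy concerns all sequents, as do the equivalence theorems of [7]. The definition permits branching rules and analytic cut.

A rule that asks for a $u$-walk, with $u$ fixed, abbreviates finitely many local rules. For $x\in\{f,b\}$ there are two kinds of *plain* rules. Both apply when $\langle x\rangle A$ is at $i$ and there is a $u$-walk from $i$ to $j$.

- A *move* rule adds $\langle x\rangle A$ at $j$. It is sound if $R_{ux}\subseteq R_x$.
- A *delivery* rule adds $A$ at $j$. It is sound if $R_u\subseteq R_x$.

The two *seriality rules* add $\square\bot$ and $\blacksquare\bot$ to a node. They are sound on serial frames.

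### 3.1. Saturated trees

Fix a local calculus and the finite range $\Theta$ of its metavariables. Consider the formulae in $\Theta$, those in instances of local rules, and their subformulae. There are finitely many.

A possibly infinite tree labelled with sets of these formulae is *saturated* if it meets two conditions:

1. Each $\square A$ has infinitely many $\circ$-children containing $A$, and each $\blacksquare A$ has infinitely many such $\bullet$-children.
2. For every applicable instance of any other rule, the additions of some premise are already present.

In particular, no rule without premises applies to a saturated tree.

**Lemma 3.2.** A sequent is underivable iff it can be extended to a saturated tree by adding nodes and formulae.

*Proof.* Every rule instance with an underivable conclusion has an underivable premise. Starting from an underivable sequent, apply all instances in a fair order, with each box instance applied infinitely often, and always choose an underivable premise. The limit is saturated.

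Conversely, a saturated tree that extends the conclusion of a rule extends one of its premises. For the box rules this uses the infinite supply of children. By induction on derivations, it extends no derivable sequent. ∎

Say that a calculus *covers* P if the following holds in its saturated trees. Whenever a walk with label in $L(P)$ leads from $i$ to $j$, the presence of $\lozenge A$ at $i$ implies that of $A$ at $j$, and the presence of $\blacklozenge A$ at $j$ implies that of $A$ at $i$. In all calculi constructed below, the body of every diamond formula lies in $\Theta$, so the restriction on metavariables is harmless.

**Lemma 3.3.** A calculus that covers P derives all sequents valid on P-frames. If it contains the seriality rules, it derives all sequents valid on serial P-frames.

*Proof.* Extend an underivable sequent to a saturated tree and take the closure of that tree. Make an atom true at a node iff its negation occurs there. By induction, every unannotated formula is false at each node where it occurs. The diamond cases use Lemma 2.2(2) and covering. The seriality rules make the tree, and hence its closure, serial. ∎

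### 3.2. Locality, regularity and filtration

**Lemma 3.4.** If a local calculus is adequate for a class of frames, then the set $K$ of words $w$ with $R_w\subseteq R$ throughout the class is regular.

*Proof.* Let $\Gamma_w$ be the sequent on $\mathrm{Path}(w)$, rooted at $0$, with $\lozenge p$ at $0$ and $\neg p$ at $|w|$. It is valid iff $w\in K$. All these sequents determine the same set $\Theta$. For each $w\notin K$, choose a saturated extension $T_w$ of $\Gamma_w$.

Let $r\ge2$ bound the number of nodes in a pattern. The *type* of a node is the set of connected subtrees with at most $r$ nodes that contain it. These are taken up to isomorphism preserving labels, children, edge marks and the distinguished node. There are finitely many types.

Suppose that node $|u|$ of $T_{uv}$ and node $|u'|$ of $T_{u'v'}$ have the same type. Replace the subtree rooted at the first by the subtree rooted at the second. The two nodes have the same label, so the result extends $\Gamma_{uv'}$, and all box formulae keep their witnesses.

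Consider a connected set of at most $r$ nodes in the result. If it lies in one of the two parts, it occurs in one of the original trees. Otherwise it contains the joining node. Its lower portion then has an isomorphic copy rooted at node $|u|$ of $T_{uv}$, because the types agree. The whole set therefore has an isomorphic copy in $T_{uv}$. It follows that the new tree is saturated, and so $uv'\notin K$.

Hence $\{v:uv\notin K\}$ is determined by the set of types that node $|u|$ has in the trees $T_{uv}$. By the Myhill–Nerode theorem, $K$ is regular. ∎

The next construction is that of [17], applied to $K(P)$ in place of $L(P)$.

**Lemma 3.5.** If $K(P)$ is regular, then P is local.

*Proof.* Take disjoint finite automata for $K(P)$ and for its set of inverses, with initial states $q_f$ and $q_b$. Use the following rules.

- From $\langle x\rangle A$, add $q_x{:}A$ at the same node.
- From $q{:}A$ at $i$, add $q'{:}A$ at $j$ if the automaton has a transition from $q$ to $q'$ on a letter $x$ with $iR_xj$.
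- From $q{:}A$ with $q$ accepting, add $A$ at the same node.

These rules cover P. For soundness, let $q{:}A$ be true at a point if some walk from it, accepted from state $q$, ends at a point satisfying $A$. Each rule then preserves countermodels on P-frames. ∎

**Definition 3.6.** Let $\Phi$ be a finite set of formulae closed under subformulae and negation. A *filtration* of a model through $\Phi$ is a surjection $\pi$ onto a finite model, with relation $\hat R$, such that:

1. points with the same image agree on $\Phi$, and $\pi$ preserves the truth values of the atoms in $\Phi$;
2. $xRy$ implies $\pi(x)\hat R\pi(y)$;
3. if $\pi(x)\hat R\pi(y)$, then $y\Vdash A$ implies $x\Vdash\lozenge A$ for $\lozenge A\in\Phi$, and $x\Vdash A$ implies $y\Vdash\blacklozenge A$ for $\blacklozenge A\in\Phi$.

P *admits filtration* if every model on a P-frame has, for each $\Phi$, a filtration based on a P-frame.

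A filtration preserves the truth of formulae in $\Phi$ [2]. So if P admits filtration, then Kt+P has the finite model property.

**Lemma 3.7.** P admits filtration iff $K(P)$ is regular.

*Proof.* Suppose $K(P)$ is regular, and interpret $q{:}A$ as in Lemma 3.5. Identify points that agree on all $A$ and all $q{:}A$ with $A\in\Phi$. Let $\hat R$ be the closure of the image of $R$. Only condition 3 needs proof.

If $\pi(x)\hat R\pi(y)$, the image of $R$ has an $L(P)$-walk between these classes. Suppose $y\Vdash A$. Following an accepting run backwards along the walk gives $x\Vdash q_f{:}A$, and hence $x\Vdash\lozenge A$. The case of $\blacklozenge$ is symmetric.

Conversely, suppose P admits filtration. We may assume that some word is outside $K(P)$. Take the disjoint union of the closures of $\mathrm{Path}(w)$ for all $w\notin K(P)$. Let $s$ hold exactly at the initial points and $p$ exactly at the final points. By Lemma 2.2(3), $\lozenge p$ fails wherever $s$ holds.

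A filtration through a set containing $s$ and $\lozenge p$ gives a finite P-frame with no edge from an $s$-point to a $p$-point. The labels of its walks from $s$-points to $p$-points form a regular language. This language contains every word outside $K(P)$ and no word of $K(P)$. ∎

Lemmas 3.4, 3.5 and 3.7 give the characterisation.

**Theorem 3.8.** For a finite set P of path axioms, the following are equivalent:

1. P is local.
2. $K(P)$ is regular.
3. P admits filtration.

## 4. Local calculi for some classes of path axioms

Let $g$ be the greatest common divisor of the numbers $\mathrm{ht}(w)-1$ for $w\in P$. Thus $g=0$ iff all axioms are balanced. The successor relation on $\mathbb Z/g\mathbb Z$ is a serial P-frame. Consequently, every path axiom valid on serial P-frames has height congruent to $1$ modulo $g$.

We first dispose of three simple cases.

**Lemma 4.1.** Suppose that P consists of zigzags, or of powers of $f$, or of words of length at most one. Then finitely many plain rules, sound on P-frames, cover P.

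*Proof.* If P consists of words $(fb)^nf$, then $L(P)$ consists of the words $(fb)^kf$ where $k$ is a sum of these exponents $n$. Move $\lozenge A$ along each $(fb)^n$, and $\blacklozenge A$ along each $(bf)^n$. The same argument handles nonempty powers $f^{n+1}$, with moves along $f^n$ and $b^n$.

If P consists of powers of $f$, including the empty word and some $f^n$ with $n\geq2$, then $L(P)=f^*$. Use single-step moves and delivery along the empty word. In the remaining case $L(P)$ is finite, and delivery rules suffice. ∎

### 4.1. Balanced axioms

**Theorem 4.2.** A finite set P of balanced axioms is local iff it consists of zigzags. The same criterion decides whether serial P-frames have an adequate local calculus.

*Proof.* Zigzags are handled by Lemmas 4.1 and 3.3.

A balanced word that is not a zigzag has a prefix of height $2$ or $-1$. It can therefore be written as $ufv$ with $\mathrm{ht}(u)=\pm1$ and $\mathrm{ht}(v)=-\mathrm{ht}(u)$. All words $u^nfv^n$ belong to $L(P)$. For $m\ne n$, the word $u^mfv^n$ has height different from $1$, so it is not valid even on serial P-frames. For either class of frames, the language in Lemma 3.4 is therefore not regular. ∎

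In particular, no local calculus exists for $\lozenge\lozenge\blacklozenge p\to\lozenge p$ or for $\blacklozenge\lozenge\lozenge p\to\lozenge p$.

### 4.2. Time without beginning or end

Call P *rich* if $g\ge1$, some word of P has length at least two, and some word of P contains $b$. Every P with $g\geq1$ is rich or falls under Lemma 4.1.

**Lemma 4.3.** If P is rich, then every serial P-frame satisfies $R_w\subseteq R$ for all $w$ with $\mathrm{ht}(w)\equiv1\pmod g$.

*Proof.* We first find a word $v\in L(P)$ containing both letters. Start with an axiom of length $n\ge2$. If it is $b^n$, replace one letter by $f^n$. If it is $f^n$, replace one letter by an axiom containing $b$. Otherwise it already contains both letters.

Replacing one $f$ by $v$ and one $b$ by $\bar v$ preserves height and increases the number of both letters. So $L(P)$ has words of height $\mathrm{ht}(v)$ with arbitrarily many occurrences of each letter. Replacing an $f$ by $w\in P$ adds $\mathrm{ht}(w)-1$ to the height, and replacing a $b$ by $\bar w$ subtracts it. Hence every integer congruent to $1$ modulo $g$ is the height of a word in $L(P)$.

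In a serial frame, $R_{fb}$ and $R_{bf}$ contain the identity. Thus $R^{\mathrm{ht}(u)}\subseteq R_u$ for every $u$, where negative powers are powers of the converse. It follows that $R^{1+kg}\subseteq R$ for all $k\in\mathbb Z$.

Now let $xRy$, and choose $z$ with $zR^{2g-2}x$. Then $yR^{1-2g}z$, so $yRz$, and therefore $yR^{2g-1}x$. Each backward step of a walk can thus be replaced by $2g-1$ forward steps. A walk of height congruent to $1$ becomes a forward walk of length congruent to $1$, and its ends are related by $R$. ∎

**Theorem 4.4.** Serial P-frames have an adequate local calculus iff P contains an unbalanced axiom or consists of zigzags. In these cases, plain rules and the seriality rules suffice.

*Proof.* By Lemma 4.1 and Theorem 4.2, only rich P remains. For words $u$ of length at most $2g$, use these rules, with congruences modulo $g$:

- move both kinds of diamond formula along $u$ if $\mathrm{ht}(u)\equiv0$;
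- deliver the body of $\lozenge A$ along $u$ if $\mathrm{ht}(u)\equiv1$;
- deliver the body of $\blacklozenge A$ along $u$ if $\mathrm{ht}(u)\equiv-1$.

They are sound by Lemma 4.3.

Consider a walk $x_0,\dots,x_n$ of height congruent to $1$ in a saturated tree. The tree is serial. From each $x_i$ we can go fewer than $g$ steps forward to a node $x_i'$ whose height relative to $x_0$ is congruent to $0$. Take $x_0'=x_0$. Move rules carry $\lozenge A$ through $x_0',\dots,x_n'$, and a delivery rule puts $A$ at $x_n$. The case of $\blacklozenge A$ is symmetric, so Lemma 3.3 applies. ∎

### 4.3. Scott–Lemmon path axioms

The Scott–Lemmon axioms identified as path axioms in [7] are $\lozenge^h\square p\to\square^jp$ and $\lozenge^hp\to\square^j\lozenge p$. In our notation they are exactly the words in $b^*f^*$. The word $b^hf^j$ says that $uR^hx$ and $uR^jy$ imply $xRy$.

For these axioms we can do without seriality. The idea is to separate the points on directed cycles, where Lemma 4.3 applies, from the other points, which have bounded depth.

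**Lemma 4.5.** Let $P\subseteq b^*f^*$ be rich. There is a number $N$ such that, in every P-frame, the set $C$ of points on directed cycles is closed under successors and contains the endpoint of every $f^N$-walk.

*Proof.* Choose $b^hf^j\in P$ with $h\ge1$. Let $z$ lie on a directed cycle, and let $zRy$. From $y$, go back to $z$, then $h-1$ steps back along the cycle, and then $j$ steps forward along it. The axiom gives an edge from $y$ to the cycle. Hence $y\in C$.

The closure of the successor relation on $\mathbb Z$ is serial. By Lemma 4.3, it has the edge $(0,1-2g)$. This edge is already derived within some interval $[-M,M]$. So in any P-frame the midpoint of an $f^{2M}$-walk lies in $C$. Take $N=2M$. ∎

**Lemma 4.6.** If $P\subseteq b^*f^*$ is rich, then $K(P)$ is regular.

*Proof.* Let $R$ be the closure of $\mathrm{Path}(w)$, and let $C$ and $N$ be as in Lemma 4.5. We shall define $R$ from $C$ by a formula of monadic second-order logic (MSO) that does not depend on $w$.

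Write $\mathrm{ht}(x)$ for the height of the prefix of length $x$. All congruences below are modulo $g$. Every edge $xRy$ satisfies $\mathrm{ht}(y)\equiv\mathrm{ht}(x)+1$.

*Edges inside $C$.* The set $C$ induces a serial P-frame. Write $x\approx y$ if $x$ and $y$ lie in the same component of this subframe. By Lemma 4.3, for $x,y\in C$,

$$xRy\quad\text{iff}\quad x\approx y\ \text{ and }\ \mathrm{ht}(y)\equiv\mathrm{ht}(x)+1. \tag{1}$$

*Edges ending outside $C$.* Let $R_0$ be the set of these edges. Their sources are also outside $C$. For $y\notin C$, let its *depth* be the greatest length of a forward walk ending at $y$. This is less than $N$.

Define regular sublanguages of $L(P)$ by $L_0=\{f\}$ and

$$L_{d+1}=\sigma_d\big(\{b^hf^{j-1}:b^hf^j\in P,\ j\ge1\}\big)^*\cdot\big(\{f\}\cup\sigma_d(P\cap b^*)\big).$$

Here $\sigma_d$ substitutes $L_d$ for $f$ and its set of inverses for $b$.

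Every edge $(x,y)\in R_0$ with $y$ of depth at most $d$ is witnessed by an $L_d$-walk in $\mathrm{Path}(w)$. To see this, use induction on $d$ and then on the derivation of the edge. In an application of $b^hf^j$, every edge used, except a final forward one, ends at a proper ancestor of $y$ and so at a point of smaller depth. For the backward edges this holds because $xRy$. Thus $R_0$ consists exactly of the pairs joined by an $L_N$-walk that ends outside $C$.

*Edges entering $C$.* A *piece* is a prefix $b^hf^r$, with $r<j$, of a specified axiom $b^hf^j$. It is *short* if $r<j-1$. For $x\notin C$ and $z\in C$, write $x\leadsto z$ if an $R_0$-walk labelled by a product of pieces leads from $x$ to some $v$ such that $(v,z)$ is an edge of $\mathrm{Path}(w)$. Write $x\leadsto_0z$ if some such product has no short piece, and $x\leadsto_1z$ if some such product has one. We claim:

(a) If $x\leadsto_0z$, then $xRz$.

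(b) If $x\leadsto_1z$, then $xRy$ for every $y\approx z$ with $\mathrm{ht}(y)\equiv\mathrm{ht}(x)+1$.

In either case $x$ has an edge into the component of $z$, since that component is serial.

We prove the claims by induction on the number of pieces, the case of none being clear. Let the first piece lead from $x$ to $v$. If it is not short, then $x$ inherits every successor of $v$, and $\mathrm{ht}(x)\equiv\mathrm{ht}(v)$. If it is short, take an edge $vRz'$ with $z'\approx z$. The axiom relates $x$ to every point $j-1-r\ge1$ forward steps from $z'$. By (1) and seriality, these are all the points required in (b).

*The components.* Say that $z,z'\in C$ are *linked* if they are adjacent in $\mathrm{Path}(w)$, or if

$$uR_0^s\,v\leadsto z\quad\text{and}\quad uR_0^r\,v'\leadsto z'$$

for some $u,v,v'\notin C$ and some $b^hf^j\in P$ with $s<h$ and $r<j$. Let $\simeq$ be the equivalence relation on $C$ generated by links.

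For a link of the second kind, (a) and (b) let us extend the two forward walks from $u$ into the components of $z$ and $z'$, until they have lengths $h$ and $j$. The axiom then joins these components. Hence $\simeq$ is contained in $\approx$.

Conversely, we show by induction on the derivation of an edge $xRy$ with $y\in C$:

(c) If $x\in C$, then $x\simeq y$. If $x\notin C$, then either $x\leadsto_0y$, or $x\leadsto_1z$ for some $z\simeq y$.

This is clear for edges of $\mathrm{Path}(w)$. Otherwise $uR^hx$ and $uR^jy$ by earlier edges, for some axiom $b^hf^j$. If $u\in C$, the induction hypothesis gives $x\simeq u\simeq y$.

Suppose $u\notin C$. The walk from $u$ to $y$ enters $C$ by an edge $(v',y')$, where $uR_0^rv'$ and $r<j$. By the induction hypothesis, $v'\leadsto z'$ for some $z'\simeq y'\simeq y$.

If $x\in C$, the same analysis of the walk from $u$ to $x$ gives a link, and so $x\simeq y$. If $x\notin C$, the piece $b^hf^r$ leads from $x$ to $v'$ in $R_0$. When this piece is short, $x\leadsto_1z'$. When it is not, $y'=y$, and (c) is inherited from the edge $(v',y)$. This proves (c), and shows that $\simeq$ equals $\approx$.

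*Regularity.* Heights modulo $g$, walks with labels in a fixed regular language, and transitive closures are MSO-definable. So $R_0$, $\leadsto_0$, $\leadsto_1$ and $\simeq$ are definable from $C$. By (1) and (a)–(c), a fixed formula $\psi(C,x,y)$ defines $R$.

By Lemma 2.2(3), $w\notin K(P)$ iff, for some set $C$ of positions, the relation defined by $\psi$ contains the edges of $\mathrm{Path}(w)$, satisfies P, and omits $(0,|w|)$. This is an MSO property of $w$, so it is regular by Büchi's theorem [3]. ∎

The only zigzag in $b^*f^*$ is $f$. Combining Lemmas 4.1 and 4.6 with Theorems 3.8 and 4.2 gives the following.

**Theorem 4.7.** A finite set P of Scott–Lemmon path axioms is local iff it contains an unbalanced axiom or $P\subseteq\{f\}$. In particular, $\blacklozenge^h\lozenge^jp\to\lozenge p$ is local iff $h=0$ or $j\ne h+1$.

**Example 4.8.** *A local logic with no regular grammar.* Let $P=\{bbff\}$. This set is local, and so admits filtration. We show that $L(P')$ is not regular for any finite $P'$ axiomatising the same logic.

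In $\mathrm{Path}(w)$, let $D$ be the set of endpoints of $ff$-walks. By induction, every edge added by closure has both ends in $D$. So every word of $K(P)$ other than $f$ begins with $bb$ and ends with $ff$, and so does its inverse.

Since $P'\subseteq K(P)$, every nontrivial derivation step for $P'$ increases the number of $f$'s. The length of a word in $L(P')$ is therefore bounded linearly in its number of $f$'s. But repeatedly expanding the second letter of the word just inserted yields arbitrarily long initial runs of $b$. If $L(P')$ were regular, pumping such a run would violate the bound.

## 5. Undecidability of locality

The reduction has two stages. We first encode a tiling problem by forbidden factors generated by a linear grammar. We then turn this grammar into path axioms. The second stage must allow for the fact that every axiom can be applied at every letter of a word.

### 5.1. From tilings to forbidden factors

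A *tile system* is a finite nonempty set $T$ with relations $H\subseteq T^2$ and $V\subseteq T^3$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $k$ and $i$,

$$(\tau(k,i),\tau(k,i+1))\in H,\qquad(\tau(k,2i),\tau(k+1,i),\tau(k,2i+1))\in V.$$

**Theorem 5.1** (Kari [10]; see also [1, Theorem 1]). It is undecidable whether a tile system has a tiling.

Kari states this for the binary tiling of the hyperbolic plane, whose rows are indexed by $\mathbb Z$ and are infinite in both directions. Every finite part of either arrangement embeds in the other, so the formulations agree by compactness. Compactness also shows that the systems without a tiling are recursively enumerable.

Fix a tile system. Let $\nu(n)$ be the exponent of $2$ in $n$, and let

$$\Lambda=\mathbb Z/3\mathbb Z\times\{1,3,\dots,15\}\times T.$$

A letter $\alpha\in\Lambda$ has a *colour* $c(\alpha)$, a *digit* $d(\alpha)$ and a *tile* $t(\alpha)$. A tiling $\tau$ is encoded by the word $z_1z_2\cdots$ with

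$$z_{2^km}=\big(k\bmod3,\ m\bmod16,\ \tau(k,(m-1)/2)\big)\qquad(m\text{ odd}). \tag{2}$$

**Definition 5.2.** Let $x=c(\alpha)$ and $d=d(\alpha)$. The triple $(\alpha,\beta,\gamma)$ is *correct* if:

1. $c(\gamma)=x$, $d(\gamma)\equiv d+2\pmod{16}$, and $(t(\alpha),t(\gamma))\in H$;
2. if $d\ne15$, then $c(\beta)=x+\nu(d+1)$;
3. if $d\equiv1\pmod4$, then $d(\beta)\equiv(d+1)/2\pmod8$ and $(t(\alpha),t(\beta),t(\gamma))\in V$.

A word $z\in\Lambda^{\mathbb Z}$ is *$x$-aligned* if $c(z_j)=x+\nu(j)$ whenever $8\nmid j$, and $d(z_j)\equiv j\pmod8$ for odd $j$.

In the word (2), the letters at $2^km$, $2^k(m+1)$ and $2^k(m+2)$ form a correct triple for every odd $m$. These positions can be arbitrarily far apart. We locate them by comparing the word with a reflection of itself.

Let $E$ consist of two kinds of words. The first are the words of length five that occur in no $0$-aligned word. The second are the *mirror words*

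$$\alpha\,u\,\beta\,v\,\gamma\ \ s\ \ \gamma'\,v'\,\beta'\,u'\,\alpha',$$

where $s$ is arbitrary and, for some colour $x$:

- the colour sequences of $u'$ and $v'$ are the reversals of those of $u$ and $v$;
- $c(\alpha)=c(\gamma)=c(\beta')=x$, $c(\alpha')=x+1$ and $c(\gamma')=x+2$;
- $(\alpha,\beta,\gamma)$ is not correct.

A word *avoids* $E$ if none of its factors is in $E$.

**Lemma 5.3.** For every tiling, the word (2) avoids $E$.

*Proof.* Its factors of length five occur in $0$-aligned words. Suppose it contains a mirror word. That occurrence pairs each position $n$ of $\alpha u\beta v\gamma$ with the position $2^ka-n$, for a fixed $k$ and a fixed odd $a$.

If $2^k\nmid n$, the paired positions have the same colour. If $n=2^km$, exactly one of $m$ and $a-m$ is odd, so at least one of the two colours is $k\bmod3$.

The pairs at $\alpha$ and $\gamma$ have colours $(x,x+1)$ and $(x,x+2)$. Hence $k\equiv x\pmod3$, and $\alpha$ and $\gamma$ are at positions $2^km_1$ and $2^km_2$ with $m_1<m_2$ odd.

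For odd $m$ strictly between $m_1$ and $m_2$, the position paired with $2^km$ has colour $x$, whether or not $2^km$ is the position of $\beta$. Since $a-m$ is even, this forces $8\mid a-m$. If $m_2>m_1+2$, taking $m=m_2-2$ gives $\nu(a-m_2)=1$. This contradicts $c(\gamma')=x+2$. So $m_2=m_1+2$.

Let $\beta_0$ be the letter at $2^k(m_1+1)$. Then $(\alpha,\beta_0,\gamma)$ is correct, and the letter paired with $\beta_0$ has colour $x$.

If $c(\beta_0)\ne x$, this mismatch must be at $\beta$, so $\beta=\beta_0$. If $c(\beta_0)=x$, there is no mismatch strictly between $\alpha$ and $\gamma$, so $c(\beta)=x$ too. In this second case, condition 2 for $\beta_0$ shows that condition 3 is vacuous. Either way $(\alpha,\beta,\gamma)$ is correct, a contradiction. ∎

**Lemma 5.4.** If $z\in\Lambda^{\mathbb Z}$ avoids $E$, then a tiling exists and $z$ is not periodic.

*Proof.* Any four consecutive letters of a $0$-aligned word determine their position modulo $8$. Indeed, one of them has nonzero colour and so lies at an even position, and a digit at an odd position then fixes the residue. Since $z$ avoids the words of length five in $E$, we may shift it to be $0$-aligned.

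Now let $z$ be any $x$-aligned word that contains no mirror word. Given an odd $j$, choose $j'>j+2$ with $j'\equiv4\pmod8$. The colours at $j',j'+1,j'+2$ are $x+2,x,x+1$. Thus $(z_j,z_{j+1},z_{j+2})$ must be correct.

By condition 1, after shifting by $0$ or $8$ we have $d(z_j)\equiv j\pmod{16}$ for all odd $j$. Conditions 2 and 3 then say that $z'=(z_{2i})_{i\in\mathbb Z}$ is $(x+1)$-aligned. Moreover, $z'$ contains no mirror word. Reinserting the omitted letters, which all have colour $x$, would give one in $z$.

We can therefore iterate, obtaining words $z^{(0)},z^{(1)},\dots$. A shift by $8$ at one stage corresponds to shifts by multiples of $16$ at earlier stages. So for any finite number of stages, all shifts can be absorbed into $z^{(0)}$. The assignment $\tau(k,i)=t(z^{(k)}_{2i+1})$ then satisfies $H$ and $V$ on those rows. Compactness gives a tiling.

Finally, every period of an aligned word is even, because position $2$ differs in colour from all odd positions. If $z$ had period $n$, then $z^{(k)}$ would have period $n/2^k$ for every $k$, which is impossible. ∎

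The language $E$ has a grammar $G$, computable from the tile system, whose productions have the forms

$$X\to\alpha Y\alpha'\qquad\text{and}\qquad X\to u\quad(u\in\Lambda^+).$$

It generates a mirror word from the outside inwards, remembering $\alpha$ and $\beta$ until it chooses $\gamma$. Let $S$ be its start symbol. For the middle part $s$, it has a nonterminal $U$ generating $\Lambda^+$.

### 5.2. From the grammar to path axioms

Number the terminals of $G$, its nonterminals and a new symbol $\#$ as $1,\dots,n$. Put $k=n+2$. For each symbol $c$, define

$$\ell_c=f^{c+1}\,b\,f^{k-c},\qquad e_c=\ell_c\,f\,\ell_c.$$

The word $\ell_c$ has height $k$, and its nonempty proper prefixes have heights strictly between $0$ and $k$. An $\ell_c$-walk from the bottom to the top of $\mathrm{Path}(\ell_{c'})$ exists only if $c=c'$. Its first run of $f$'s requires $c\le c'$, and its last requires $c\ge c'$.

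Let $B$ and $B'$ be the products of the words $\ell_X\bar\ell_X$ and $\bar\ell_X\ell_X$, respectively, over all nonterminals in a fixed order. Let $\lambda_X$ be the prefix of $B$ ending with its displayed factor $\ell_X$. Let $\rho_X$ be the suffix of $B'\bar e_\#$ beginning with its displayed factor $\ell_X$. Define a homomorphism $\kappa$ on terminals $\alpha$ and nonterminals $X$ by

$$\kappa(\alpha)=B\,e_\alpha\,B'\,\bar e_\#,\qquad\kappa(X)=\lambda_X\,f\,\rho_X.$$

We call the displayed $f$ in $\kappa(X)$ an *$X$-slot*.

The right side of each production $X\to v$ begins and ends with a terminal. So there is a word $w$ with

$$\kappa(v)=\lambda_X\,w\,\rho_X.$$

Call $w$ a *main axiom for $X$*. Substituting it into an $X$-slot simulates the production. If we start $w$ at level $k$, it ends at level $k+1$, and its lowest and highest levels are $0$ and $2k+1$. It begins and ends with $\bar\ell_X$.

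Consider replacing one letter of a main axiom by a main axiom, or by the inverse of one if the letter is $b$. This replacement is *misplaced* unless it puts a main axiom for some $Y$ into a $Y$-slot.

Let $F$ be the finite set consisting of $e_S$, $f^{2k+2}$ and all results of misplaced replacements. Define P to consist of the main axioms and the *collapse axioms*

$$s\,e\,\bar e\,s'\qquad(e\in F,\quad s,s'\in\{\varepsilon,f,b\}).$$

Call a word *fatal* if, in every P-frame, each walk with that label lies in a cluster. Fatality is preserved by taking inverses and by extending a word. By Lemma 2.2(1), it is also preserved by derivation.

**Lemma 5.5.** The words of $F$ are fatal, and so is $\kappa(u)$ for each $u\in E$.

*Proof.* Suppose an $e$-walk starts at $x$, with $e\in F$. Then there is an $e\bar e$-walk from $x$ to itself. The collapse axioms relate any two points among $x$ and its neighbours. In particular, each neighbour is reflexive, so an $e$-walk starts there too.

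This property spreads through the component. Any two of its points at distance at most two are therefore related in both directions, and the component is a cluster.

For $u\in E$, the word $\kappa(u)$ is derived from $\kappa(S)$, which has the factor $e_S$. ∎

### 5.3. The two outcomes

Suppose first that a tiling exists, and let $z_1z_2\cdots$ be the word (2). Construct a frame $\mathfrak G$ with levels $0,\dots,2k+1$ as follows.

- For each $i\in\mathbb N$, take a point $o_i$ at level $0$ and a point $o^i$ at level $2k+1$.
- For each $i$ and each symbol $c$, attach a copy of $\mathrm{Path}(\ell_c)$ from $o_i$ to a new point $(i,c)$ at level $k$. Attach another from a new point $[i,c]$ at level $k+1$ to $o^i$. Call these copies *legs*.
- Add an edge from $(i,\#)$ to $[i,\#]$. For $c\ne\#$, add an edge from $(i,c)$ to $[j,c]$ whenever $i<j$ and $c\Rightarrow_G^*z_{i+1}\cdots z_j$.

Every edge raises the level by one.

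**Lemma 5.6.** $\mathfrak G$ is a P-frame.

*Proof.* An $\ell_c$-walk starting at level $0$ or $k+1$ stays in a single leg, and that leg must belong to $c$.

A walk labelled by a main axiom spans all levels, so it must start at level $k$. Suppose the axiom comes from $X\to v$. By the observation on legs, the walk leads from some $(i,X)$ to some $[j,X]$. It extends to a $\kappa(v)$-walk from $o_i$ to $o_j$.

The same observation shows that a $\kappa(c)$-walk leads from $o_{i'}$ to $o_{j'}$ exactly when there is an edge from $(i',c)$ to $[j',c]$. Hence $v\Rightarrow_G^*z_{i+1}\cdots z_j$, and the required edge from $(i,X)$ to $[j,X]$ is present.

For the collapse axioms, we show that no word of $F$ labels a walk. This is clear for $f^{2k+2}$. An $e_S$-walk would give a factor of $z$ in $E$, contrary to Lemma 5.3.

Consider a misplaced replacement using a main axiom for $X$. Suppose the replaced letter is a step between levels $m$ and $m+1$ of the outer axiom. The inserted word spans levels $m-k$ to $m+k+1$, while the outer word still reaches $0$ and $2k+1$. If $m\ne k$, the result spans too many levels.

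If $m=k$, the replaced letter is the middle letter of some $e_c$ or $\bar e_c$. Here $c\ne X$, since the replacement is misplaced. The result contains $\ell_c\bar\ell_X$ or $\ell_X\bar\ell_c$ starting at level $0$. This is impossible, because each point at level $k$ lies on only one leg. ∎

**Lemma 5.7.** If a tiling exists, Kt+P lacks the finite model property.

*Proof.* Write $\kappa(\alpha)=\lambda_U\mu_\alpha\rho_U$ for $\alpha\in\Lambda$, and consider

$$p\ \land\ \square\neg p\ \land\ \bigvee_\alpha\langle\mu_\alpha\rangle\top\ \land\ \square\bigvee_\alpha\langle\rho_U\lambda_U\mu_\alpha\rangle\top.$$

This formula holds at $(0,U)$ in $\mathfrak G$ when $p$ is true only there. Indeed, the successors of that point are the points $[j,U]$ with $j\geq1$.

Suppose it holds at a point $x$ of a finite P-frame. There is a $\mu_{\alpha_1}$-walk from $x$ to some $y_1$. Inductively, suppose we have reached $y_i$ by a walk with label $w$, where $\lambda_Uw\rho_U=\kappa(\alpha_1\cdots\alpha_i)$. Since $U$ generates $\Lambda^+$, we have $w\in L(P)$, and so $xRy_i$. The last conjunct extends the walk to a point $y_{i+1}$.

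Some $y_i$ equals a later $y_j$. Going repeatedly around the resulting closed walk gives walks labelled $\kappa(u^r)$ for every $r$, where $u=\alpha_{i+1}\cdots\alpha_j$. By Lemma 5.4, some $u^r$ has a factor in $E$. By Lemma 5.5, $x$ lies in a cluster. This contradicts $p\land\square\neg p$. ∎

**Lemma 5.8.** If no tiling exists, P-frames have an adequate local calculus without annotations, whose only auxiliary formula is $\square^{2k+2}\bot$.

*Proof.* By Lemma 5.4 and compactness, there is an $m$ such that every word in $\Lambda^m$ has a factor in $E$.

Consider derivation trees for P with root $f$ or $b$, and count rewriting steps along their branches. We claim that the yield is fatal if some branch has $m+2$ steps. By taking inverses, assume the root is $f$. Perform only the steps on that branch. It suffices to obtain a fatal word at some stage, since derivation preserves fatality.

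If a step uses a collapse axiom or is misplaced, the first such step produces a factor in $F$. Otherwise the branch simulates $m+2$ productions of $G$, starting from a nonterminal $X$. The resulting sentential form $v$ begins with at least $m+2$ terminals. The word obtained is $\kappa(v)$ with $\lambda_X$ and $\rho_X$ removed. It contains the code of $m$ consecutive terminals, so it is fatal by Lemma 5.5. This proves the claim.

Let $L'$ be the set of yields of trees with root $f$ and depth less than $m+2$. Let $F'$ be the set of yields of trees with either root and depth exactly $m+2$. Both sets are finite, and the words of $F'$ are fatal. Every word of $L(P)$ belongs to $L'$ or has a factor in $F'$.

Put $M=\square^{2k+2}\bot$. In a P-frame, $M$ is false at a point iff that point lies in a cluster. The following finitely many rules are therefore sound.

1. Deliver the body of $\lozenge A$ along each $w\in L'$, and that of $\blacklozenge A$ along $\bar w$.
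2. Add $M$ at a node where a walk with label in $F'$ starts.
3. Copy $M$ to a neighbouring node.
4. At a node containing $M$ and $\langle x\rangle A$, add $A$, or copy $\langle x\rangle A$ to a neighbour.

They cover P. A walk with label in $L'$ is handled by rule 1. Any other $L(P)$-walk triggers rule 2. Rules 3 and 4 then put the body of every diamond formula at every node of the saturated tree. ∎

Lemmas 5.7 and 5.8, with Theorems 3.8 and 5.1, give the result.

**Theorem 5.9.** Each of the following properties of a finite set P of path axioms is undecidable:

1. P is local.
2. P-frames have an adequate local calculus without annotations.
3. P admits filtration.
4. Kt+P has the finite model property.

More generally, every property implied by 2 and implying 4 is undecidable.

**Corollary 5.10.** No computable function of P bounds the size of a smallest adequate local calculus for all local P.

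*Proof.* By the proof of Lemma 3.4, such a function would give a computable bound on the number of residuals of $K(P)$ for local P. Membership in $K(P)$ is decidable by Lemma 2.2(3).

Given a tile system, search in parallel for a finite obstruction to tiling and for witnesses that $K(P)$ exceeds this bound. Exactly one search succeeds. This would decide the tiling problem. ∎

## 6. Conclusion and related work

For path axioms, the existence of a local calculus coincides with a standard model-theoretic property, filtration. Both are governed by the provable path axioms, whose language can be regular even when no axiomatisation by path axioms has a regular grammar. For balanced axioms, for Scott–Lemmon path axioms and over serial frames, locality can be read off the axioms. In general no algorithm decides it.

*Related work.* The calculus **DKt**, the grammar $L(P)$ and the locality problem come from [7]. The use of automaton states to propagate formulae is due to earlier work, including that of Horrocks and Sattler [9], Demri and de Nivelle [6], and Tiu, Ianovski and Goré [17]. Kikot, Shapirovsky and Zolin [12] proved that regular grammar logics with converse admit filtration. The implications from regularity in Theorem 3.8 adapt these ideas. Theorem 3.8 adds the converses, and Example 4.8 shows that its class of logics is strictly larger than the class given by regular sets of path axioms.

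The passage from $L(P)$ to $K(P)$ resembles the folding of words used for two-way regular path queries [4]. The periodic components of Section 4 have counterparts in the analysis by Michaliszyn and Otop [15] of Horn-definable modal logics without converse.

Kracht [13] showed that decidability of display calculi is undecidable. Recent results of this kind concern transitive tense logics [5] and modal logics of universal first-order frame classes [14]. These results range over much wider classes of axioms than Theorem 5.9. Our reduction rests on Kari's theorem. Its second stage uses the familiar ideas of simulating several modalities by one [16] and of encoding labels by oriented paths [8].

*Future work.* The calculus of Lemma 5.8 uses an auxiliary formula to announce that a component has collapsed. We do not know whether the existence of a plain calculus is decidable without seriality, or whether the local sets of path axioms are recursively enumerable. We have also not treated Scott–Lemmon axioms other than path axioms.
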